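# Recycled ADMM with Private Penalties: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modified Recycled ADMM (MR-ADMM) of Zhang, Khalili and Liu, each node chooses its own nondecreasing penalties $\eta_i(t)$ and reads its data in every second iteration. We show that its convergence theorem fails when the penalties differ between nodes. We repair the algorithm and characterize the penalties under which it converges. For smooth convex objectives, with the dual step and the penalties above explicit thresholds, convergence is guaranteed if and only if $\sum_t1/\eta_i(t)=\infty$ at every node. The penalties may oscillate, be unbounded and grow at unrelated rates, and a node may recycle old results for arbitrarily long. Both thresholds are exact on every connected network with at least three nodes. For strongly convex objectives, a small dual step and the original alternating schedule, the same criterion holds for all positive penalties, with no Lipschitz assumption and no condition on the network spectrum. The private version loses privacy only when data are read, and the number of such iterations need not grow with the diameter.

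## I. Introduction

Parties that hold separate datasets and want a common model face a problem of the form $\min_f\sum_{i=1}^NO_i(f)$, where only party $i$ knows $O_i$. The decentralized alternating direction method of multipliers (ADMM) solves it through local minimizations and messages between neighbors [5]. These messages depend on the data, so each iteration that reads the data adds to the loss of differential privacy [6].

Zhang and Zhu [4] bounded this loss for a single iteration. To control it over a whole run, Zhang, Khalili and Liu introduced two devices. In M-ADMM [3], each node chooses its own penalty. In R-ADMM [2], every second iteration reuses an earlier result instead of the data. MR-ADMM [1] combines the two. Its main theorem [1, Theorem IV.1] asserts convergence for smooth convex objectives and nondecreasing penalties, provided that two matrix inequalities hold.

Other convergence results also restrict how penalties vary. The theorem of [3] assumes monotonicity, and [7]–[9] assume summable changes. The recent work [10] allows nonsummable changes, but assumes bounded iterates and bounds the best residual. Projective splitting [11] allows arbitrary parameters in a compact interval, at the cost of a global projection in each iteration. NIDS [12] allows uncoordinated step sizes that are constant in time.

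Long recycling resembles computation with delays. Exact decentralized convergence is proved in [13] for bounded delays. Unbounded delays are handled in [14] with a central server, and in [15] on a network but with convergence to an approximate solution.

In this paper we first give a three-node counterexample to [1, Theorem IV.1]. We then study a corrected and more general method, Freely Recycled ADMM (FR-ADMM), and prove the following.

1. Under the assumptions of [1] on the objectives, and above explicit thresholds for the dual step and the penalties, the local condition $\sum_t1/\eta_i(t)=\infty$ gives convergence. No monotonicity, upper bound or relation between nodes is needed. Each node decides when to read its data (Theorem IV.1).
2. For strongly convex objectives, a small dual step and the alternating schedule of [1], this condition suffices for all positive penalties, even without Lipschitz gradients (Theorem IV.2).
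3. The condition is necessary in both cases, and neither threshold in Theorem IV.1 can be lowered at any node of any network (Theorem IV.3).

The main new step is an exact representation of the ADMM iterates by hitting times of a random walk. Above the penalty threshold, it expresses each iterate as a convex combination of earlier gradient steps, up to a vanishing term.

Several ideas are borrowed. The common dual step comes from [3], and the spectral formula for hitting times is classical [16]. Maximum-norm arguments and adversarial delays come from the theory of asynchronous iterations [17], [18], [14]. The potential in Theorem IV.2 adapts the dual ascent arguments of [19], [20].

Section II gives the setting and Section III the algorithms. Sections IV, V and VI treat convergence, privacy and sample complexity. Section VII discusses the scope of the results, and Section VIII concludes. Proofs are in the appendices.

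## II. Preliminaries

### A. Problem Formulation

Let $G(\mathscr N,\mathscr E)$ be a connected undirected graph with $N\ge3$ nodes. Node $i$ has neighbor set $\mathscr V_i$, degree $V_i$, dataset $D_i$ and objective $O_i=O(\cdot,D_i)$. The nodes want to solve
$$\min_{f\in\mathbb R^d}\ \sum_{i=1}^NO_i(f).\tag{1}$$
The solution set is denoted by $X^*$.

### B. Differential Privacy [6], [3]

Let $f(t)=\{f_i(t)\}_{i=1}^N$ be the messages of iteration $t$. An algorithm is $\beta$-differentially private during $T$ iterations if replacing one data point changes the probability of any event about $\{f(t)\}_{t=0}^T$ by a factor of at most $e^\beta$.

### C. M-ADMM [3] & MR-ADMM [1]

Both methods start from $\lambda_i(0)=0$ and use the primal update
$$f_i(t)=\operatorname*{argmin}_f\Big\{O_{i,t}(f)+2\lambda_i(t-1)^Tf+\eta_i(t)\sum_{j\in\mathscr V_i}\big\|\tfrac12(f_i(t-1)+f_j(t-1))-f\big\|^2\Big\}.\tag{2}$$
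M-ADMM takes $O_{i,t}=O_i$ and, with a common $\theta>0$,
$$\lambda_i(t)=\lambda_i(t-1)+\frac\theta2\sum_{j\in\mathscr V_i}(f_i(t)-f_j(t)).\tag{3}$$

For odd $t$, MR-ADMM takes $O_{i,t}=O_i$ and uses (3) with $\eta_i(t)$ in place of $\theta$. For even $t$, it leaves the penalty and the dual variable unchanged and takes
$$O_{i,t}(f)=\nabla O_i(f_i(t-1))^Tf+\tfrac\gamma2\|f-f_i(t-1)\|^2 .$$

## III. Algorithms

### A. Freely Recycled ADMM (FR-ADMM)

*1) Why a change is needed.* Optimal dual variables sum to zero. Node-dependent dual steps do not preserve this sum.

**Proposition III.1.** *On the triangle, let $O_i(f)=\frac12(f-b_i)^2$ with $b=(2,-1,-1)$, and take constant penalties $(\eta_1,\eta_2,\eta_3)=(2,1,1)$. For large $\gamma$, the hypotheses of [1, Theorem IV.1] hold and its conclusion fails.*

*Proof:* Let $W=\operatorname{diag}(\eta_i)$, and let $D$ and $A$ be the degree and adjacency matrices. As $\gamma\to\infty$, the two matrix inequalities of [1], read as inequalities of quadratic forms, tend to $I\succ0$ and $W(D+A)\succ0$. The symmetric part of $W(D+A)$ has leading minors $4$, $23/4$ and $15/2$. Hence both inequalities hold for large $\gamma$.

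The updates preserve $\sum_i\lambda_i/\eta_i=0$. The unique optimal pair is $f^*=0$, $2\lambda_i^*=b_i$, and $\sum_ib_i/\eta_i=-1$. So the iterates cannot converge to this pair. ∎

If the primal iterates in this example converge, then the duals converge by (2), and the invariant forces the primal limit to be $-2/5$.

*2) The updates.* A *schedule* for node $i$ consists of penalties $\eta_i(t)>0$ and indices $s_i(t)$ with
$$1\le s_i(t)\le t,\qquad s_i(s_i(t))=s_i(t),\qquad s_i(t)\to\infty .$$
Iteration $t$ is *fresh* at node $i$ if $s_i(t)=t$. Otherwise it *recycles* the fresh iteration $s_i(t)$. The last requirement says only that each result is eventually discarded. Put $\gamma_i=2\theta V_i$.

> **Algorithm 1: FR-ADMM**
>
> **Initialize:** any $f_i(0)$, and $\lambda_i(0)=0$.
>
> **For** $t=1,2,\dots$, each node $i$ does the following.
>
> 1. If $t$ is fresh, set $O_{i,t}=O_i$. Otherwise, with $s=s_i(t)$, set $O_{i,t}(f)=\nabla O_i(f_i(s))^Tf+\frac{\gamma_i}2\|f-f_i(s)\|^2$.
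> 2. Compute $f_i(t)$ by (2) and send it to the neighbors.
> 3. Compute $\lambda_i(t)$ by (3).

A recycled update has a closed form. The gradient it uses is available from the optimality condition of iteration $s$.

*3) Relationship to M-ADMM and MR-ADMM.* If every iteration is fresh, FR-ADMM is exactly M-ADMM. The *alternating schedule* has $s_i(2k)=s_i(2k-1)=2k-1$ and $\eta_i(2k)=\eta_i(2k-1)$. With this schedule, FR-ADMM is MR-ADMM with two changes: the dual update is (3) in every iteration, and $\gamma$ is replaced by $\gamma_i$. Neither change costs a message or a data access.

### B. Private FR-ADMM

In a fresh iteration, node $i$ adds $\epsilon_i(t)^Tf$ to its objective, as in [21], [1]. The noises are independent, with densities proportional to $\exp(-\alpha_i(t)\|\epsilon\|)$. A recycled iteration uses $\nabla O_i(f_i(s))+\epsilon_i(s)$ in place of the gradient.

## IV. Convergence of Non-private FR-ADMM

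We use the three assumptions of [1].

***Assumption 1:*** Each $O_i$ is convex and differentiable.

***Assumption 2:*** $X^*$ is nonempty.

***Assumption 3:*** Each $\nabla O_i$ is Lipschitz with constant $M_i>0$.

Let $P$ be the lazy random walk on $G$, with $P_{ii}=1/2$ and $P_{ij}=1/(2V_i)$ for $j\in\mathscr V_i$. Put $\pi_i=V_i/\sum_lV_l$ and $\bar x=\sum_i\pi_ix_i$. The matrix $P$ is self-adjoint for $\langle x,x'\rangle=\sum_i\pi_ix_i^Tx_i'$. Its spectrum lies in $[0,1]$, and the eigenvalue $1$ is simple.

Let $P^{(i)}$ be $P$ with row and column $i$ deleted, and let $r_i\in[\frac12,1)$ be its largest eigenvalue. Define
$$h_i=\frac{r_i}{1-r_i}.$$
On the complete graph $h_i=2N-3$. On any graph $1\le h_i<4|\mathscr E|\operatorname{diam}(G)$, as shown in Appendix A.

Fix a point of $X^*$ and let $g_i^*$ be the gradient of $O_i$ there. For the analysis only, define
$$U_i(x)=x-\frac{\nabla O_i(x)-g_i^*}{\gamma_i},\qquad u_i(t)=U_i(f_i(s_i(t))),$$
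$$z_i(t)=(Pf(t))_i+\frac{2\lambda_i(t)+g_i^*}{\gamma_i},\qquad a_i(t)=\frac\theta{\theta+\eta_i(t)}.$$

**Lemma IV.1.** *The iterates satisfy $\bar z(t)=\bar f(t)$ and*
$$z_i(t)=(1-a_i(t))z_i(t-1)+a_i(t)u_i(t),\tag{4}$$
$$f(t)=Pf(t-1)+z(t)-z(t-1).\tag{5}$$

Equation (5) has a negative coefficient, which the next lemma removes. Let $\tau_{ji}$ be the time at which the walk started at $j$ first reaches $i$, with $\tau_{ii}=0$. Let $q_i(n)$ be the probability that the walk started at $i$ avoids $i$ at times $1,\dots,n$.

**Lemma IV.2 [Averaging Representation].** *Let (4) and (5) hold for $t>t_0$, with arbitrary inputs $u_i(t)$ and with $\bar z(t_0)=\bar f(t_0)$. There are sequences $y_i(t)$, equal to $z_i(t_0)$ for $t\le t_0$, such that for $t\ge t_0$*
$$z_i(t)=\sum_{n\ge0}\pi_iq_i(n)\,y_i(t-n),\qquad\sum_{n\ge0}\pi_iq_i(n)=1,\tag{6}$$
$$f_j(t)=\sum_i\pi_i\,\mathbb E\,y_i(t-\tau_{ji})+e_j(t),\tag{7}$$
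*where $e(t)=P^{t-t_0}(f(t_0)-\mathbf 1\bar f(t_0))$. If $\eta_i(t)\ge\theta h_i$ for all $t>t_0$, then also:*

*(a) For $t>t_0$, $y_i(t)$ is a convex combination of $z_i(t_0),u_i(t_0+1),\dots,u_i(t)$. The weight of $u_i(t)$ is $a_i(t)/\pi_i$.*

*(b) For $t_0\le t'\le t$, the total weight of $z_i(t_0)$ and the inputs up to time $t'$ is at most $\prod_{n=t'+1}^t(1-a_i(n))$.*

*Proof of both lemmas:* See Appendix A. ∎

Consider the following conditions, each required at every node $i$:

- *(i)* $4\theta V_i>M_i$.
- *(ii)* $\eta_i(t)\ge\theta h_i$ for all sufficiently large $t$.
- *(iii)* $\sum_t1/\eta_i(t)=\infty$, or equivalently $\sum_ta_i(t)=\infty$.

**Theorem IV.1 [Smooth Convex Objectives].** *Let Assumptions 1–3 and (i)–(iii) hold. From any initial point, the primal iterates of FR-ADMM are bounded, and $\operatorname{dist}(f_i(t),X^*)\to0$ for every $i$.*

*Suppose also that $X^*$ is a single point, or that nodes always recycle their latest fresh iteration. Then there is $f^*\in X^*$ such that, for every $i$,*
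$$f_i(t)\to f^*,\qquad 2\lambda_i(t)\to-\nabla O_i(f^*).\tag{8}$$

*Proof:* See Appendix B. ∎

The second part covers the alternating schedule and M-ADMM. If the penalties tend to infinity, (ii) is automatic. For example, three nodes may use $\log(1+t)$, $\sqrt t$ and $t$, and may read their data only at times $2^k$. The theorem holds for each realized schedule, so schedules may also be chosen adaptively.

With strong convexity, a small dual step removes (i), (ii) and Assumption 3.

**Theorem IV.2 [Strongly Convex Objectives].** *Let each $O_i$ be differentiable and $m_i$-strongly convex, with $2\theta V_i<m_i$. Suppose that all nodes use the alternating schedule, or that no node recycles. Then (8) holds from any initial point, for all positive penalties that satisfy (iii).*

*Proof:* See Appendix C. ∎

**Theorem IV.3 [Necessary Conditions].** *Fix $G$, $\theta$ and a node $i$.*

*(a) Take any schedules with $\sum_t1/\eta_i(t)<\infty$. There are quadratic objectives with $2\theta V_l<m_l=M_l<4\theta V_l$ for all $l$, and an initial point, such that the primal iterates do not converge to the minimizer.*

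*(b) Take constants $M_l>0$ with $M_i\ge4\theta V_i$. There are objectives satisfying Assumptions 1–3 with a unique minimizer, schedules satisfying (ii) and (iii), and an initial point, such that the primal iterates do not converge to the minimizer.*

*(c) Take any constants $M_l>0$ and any $0<\eta_0<\theta h_i$. There are strongly convex quadratics satisfying Assumption 3, schedules satisfying (iii), and an initial point, such that the primal iterates are unbounded. These schedules have $\eta_i(t)\ge\eta_0$, and $\eta_l(t)\ge\theta h_l$ for $l\ne i$.*

*Proof:* See Appendix D. ∎

Thus, in the setting of either Theorem IV.1 or Theorem IV.2, given schedules yield convergence on all problems if and only if (iii) holds. In particular, the geometric penalties used in the experiments of [1], [3] do not guarantee convergence of M-ADMM or FR-ADMM.

## V. Privacy Analysis

As in [1], consider classification with
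$$O_i(f)=\frac C{B_i}\sum_{n=1}^{B_i}\mathscr L(y_i^nf^Tx_i^n)+\frac\rho NR(f),\qquad\|x_i^n\|\le1,\quad y_i^n\in\{-1,1\}.$$

***Assumption 4:*** $\mathscr L$ is $C^2$, with $|\mathscr L'|\le1$ and $0\le\mathscr L''\le c_1$.

***Assumption 5:*** $R$ is $C^2$ and 1-strongly convex.

**Theorem V.1.** *Let Assumptions 4 and 5 hold, and fix the schedules and the initial point independently of the data. Let $\mathcal T_i$ be the set of fresh iterations of node $i$ up to time $T$. Private FR-ADMM is $\beta$-differentially private during $T$ iterations, with*
$$\beta=\max_i\sum_{t\in\mathcal T_i}\frac C{B_i}\Big(2\alpha_i(t)+\frac{c_1}{\rho/N+2\eta_i(t)V_i}\Big).$$

*Proof:* See Appendix E. ∎

The proof is the usual change of variables of [21]. The bound in [1, Theorem V.1] has $2.8c_1$ in place of $c_1$ and sums over half of all iterations. The main gain here is that Theorem IV.1 allows the fresh iterations to be arbitrarily sparse.

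## VI. Sample Complexity Analysis

### A. Number of fresh iterations

Let $H=\lceil\max_{i,j}\mathbb E\tau_{ji}\rceil$. We say that times $0=t_0<t_1<\cdots$ define *epochs* if $t_{k+1}-t_k\ge4H$ and, for every $i$ and $k$, some $t'\in[t_k,t_{k+1})$ satisfies
$$s_i(t)\ge t_k\ \text{ for all }t>t',\qquad\sum_{t'<t\le t_{k+1}}a_i(t)\ge\ln4 .$$
One fresh iteration per node and epoch is enough.

**Theorem VI.1.** *Let each $O_i$ be $m$-strongly convex and satisfy Assumption 3 with $M_i\le\gamma_i$. Let $\eta_i(t)\ge\theta h_i$ for all $t$, and let all nodes start at $f_0$. Put*
$$\chi=\frac m{\max_i\gamma_i},\qquad Z_0=\max_i\|f_0-f^*+g_i^*/\gamma_i\|.$$
*If all noises up to time $T$ have norm at most $m\nu$, then for $t_k\le t\le T$ and $k\ge1$,*
$$\max_j\|f_j(t)-f^*\|\le2Z_0(1+\chi/4)^{-k}+\nu .$$

*Proof:* See Appendix F. ∎

The case $\nu=0$ gives a linear rate for the non-private algorithm.

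### B. Private FR-ADMM

In the setting of Section V, take $R=\frac12\|\cdot\|^2$, so that $m=\rho/N$ and $M_i=Cc_1+m$. Choose $\theta$ with $\gamma_i\ge M_i$ for all $i$, and let $\eta_i(t)=\theta h_i$.

For a target error $\Delta$ and a public bound $Z\ge\max(Z_0,\Delta)$, run $K=\lceil5\chi^{-1}\ln(4Z/\Delta)\rceil$ epochs with one fresh iteration each. Put $B=\min_iB_i$ and $\alpha_i(t)=\alpha=\beta B/(4CK)$.

Each noise norm is a sum of $d$ exponential variables. By a union bound, all noise norms are at most $(d/\alpha)\ln(dNK/\delta)$ with probability at least $1-\delta$. Also $2\eta_i(t)V_i\ge Cc_1$. Theorems V.1 and VI.1 therefore give $\beta$-differential privacy, and error at most $\Delta$ with probability $1-\delta$, whenever
$$B\ge\frac{2K}\beta\max\Big\{1,\ \frac{4Cd\ln(dNK/\delta)}{m\Delta}\Big\}.$$
This requirement depends on the network only through $N$ and the degrees. Poor connectivity costs additional recycled iterations, which use no privacy budget.

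## VII. Discussion

### A. Scope of the necessary conditions

Part (a) of Theorem IV.3 applies to every recycling pattern. Parts (b) and (c) use schedules that sometimes recycle an older result than the latest one. They show that the thresholds are exact for the class of schedules in Theorem IV.1. A narrower class can allow smaller parameters, as Theorem IV.2 illustrates.

### B. What is not covered

Communication is synchronous throughout. We do not treat penalties below $\theta h_i$ for merely convex objectives. Nor do we revisit the original R-ADMM with one common penalty, to which Proposition III.1 does not apply. The sample bound of Section VI is not claimed to be minimax optimal.

## VIII. Conclusion

Node-dependent dual steps can prevent MR-ADMM from reaching the optimum. With a common dual step, private penalties and recycling are compatible. In both regimes studied here, convergence is decided by a condition that each node can check alone: the reciprocals of its penalties must have an infinite sum.

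## Appendix A: Proof of Lemmas IV.1 and IV.2

**Lemma IV.1.** Update (3) reads $2\lambda_i(t)=2\lambda_i(t-1)+\gamma_i(f(t)-Pf(t))_i$. Hence, for $t\ge1$,
$$z_i(t)=f_i(t)+(2\lambda_i(t-1)+g_i^*)/\gamma_i .$$
Subtracting the definition of $z_i(t-1)$ gives (5).

In both fresh and recycled iterations, $\nabla O_{i,t}(f_i(t))=g_i^*+\gamma_i(f_i(t)-u_i(t))$. By (5), the optimality condition of (2) becomes
$$\gamma_i(z_i(t)-u_i(t))+2\eta_i(t)V_i(z_i(t)-z_i(t-1))=0,$$
which is (4). Finally, $\bar z=\bar f$ because $\pi_i$ is proportional to $\gamma_i$ and $\sum_i\lambda_i(t)=\sum_ig_i^*=0$. ∎

**Lemma IV.2.** We may take $t_0=0$.

*Return times.* Let $\mu_l\in[0,r_i]$ be the eigenvalues of $P^{(i)}$. Let $\omega_l$ be the squared coordinates of $\mathbf 1$ in a $\pi$-orthonormal eigenbasis, so that $\sum_l\omega_l=1-\pi_i$. For $j\ne i$,
$$\pi_iP_{ij}=\pi_jP_{ji}=\pi_j\big((I-P^{(i)})\mathbf 1\big)_j .$$
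Therefore, for $n\ge1$,
$$\pi_iq_i(n)=\big\langle(I-P^{(i)})\mathbf 1,\,(P^{(i)})^{n-1}\mathbf 1\big\rangle=\sum_l\omega_l(1-\mu_l)\mu_l^{n-1}.$$
With $q_i(0)=1$, this gives $\sum_{n\ge0}\pi_iq_i(n)=1$.

By the Perron–Frobenius theorem, $r_i$ has a nonnegative eigenvector, so it carries positive weight in this sum. Since also $q_i(1)=\frac12\le r_i$, there is $c>0$ such that
$$c\,r_i^n\le q_i(n)\le r_i\,q_i(n-1)\qquad(n\ge1).\tag{9}$$

*The representation.* Define $y_i(t)$ for $t\ge1$ recursively by (6), and put $F^i_j(t)=\pi_i\mathbb E\,y_i(t-\tau_{ji})$. Conditioning on the first step of the walk gives $F_j^i(t)=(PF^i(t-1))_j$ for $j\ne i$. For $j=i$ it gives
$$F_i^i(t)-(PF^i(t-1))_i=\pi_i\Big[y_i(t)-\sum_{n\ge1}(q_i(n-1)-q_i(n))y_i(t-n)\Big]=z_i(t)-z_i(t-1).$$
Thus $\sum_iF^i$ solves (5) with initial value $\mathbf 1\bar z(0)$. This proves (7).

*Part (a).* Substituting (6) into (4) yields
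$$y_i(t)=\frac{a_i(t)}{\pi_i}u_i(t)+\sum_{n\ge1}\big[(1-a_i(t))q_i(n-1)-q_i(n)\big]y_i(t-n).\tag{10}$$
The coefficients sum to one. The condition $\eta_i(t)\ge\theta h_i$ means $1-a_i(t)\ge r_i$, so they are nonnegative by (9). Induction proves (a).

*Part (b).* The weight in question equals $y_i(t)$ for the scalar data $z_i(0)=1$ and $u_i(n)=\mathbf 1\{n\le t'\}$. For these data, $z_i(t)=\prod_{n=t'+1}^t(1-a_i(n))$ is nonincreasing. The recursion for $F^i$ gives
$$\pi_iy_i(t)=\pi_i+\sum_{n=1}^t(P^{t-n})_{ii}\,(z_i(n)-z_i(n-1))\le\pi_iz_i(t).$$
The inequality uses $(P^n)_{ii}\ge\pi_i$, which holds because $P$ is self-adjoint with nonnegative spectrum. ∎

*The bound on $h_i$.* By the Rayleigh principle, $1-r_i$ is the minimum of $\sum_{\{j,l\}\in\mathscr E}(v_j-v_l)^2\big/\big(2\sum_jV_jv_j^2\big)$ over nonzero $v$ with $v_i=0$. By Cauchy–Schwarz along a shortest path, each $v_j^2$ is at most $\operatorname{diam}(G)$ times the numerator. Hence $1+h_i\le4|\mathscr E|\operatorname{diam}(G)$.

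## Appendix B: Proof of Theorem IV.1

We use the standard cocoercivity inequality
$$(\nabla O_i(\xi)-\nabla O_i(x))^T(\xi-x)\ge\|\nabla O_i(\xi)-\nabla O_i(x)\|^2/M_i .$$
Summing it over $i$ at two minimizers shows that $\nabla O_i=g_i^*$ on all of $X^*$. So $X^*$ is exactly the set of common fixed points of the $U_i$. For $x\in X^*$, the inequality also gives
$$\|U_i(\xi)-x\|^2\le\|\xi-x\|^2-(2\gamma_i/M_i-1)\|U_i(\xi)-\xi\|^2,\tag{11}$$
and $2\gamma_i/M_i>1$ by (i).

**Step 1: boundedness.** Take $x\in X^*$ and any $t_0$ after which the inequalities in (ii) hold. Let $Z(t_0)$ be the largest of the distances $\|z_i(t_0)-x\|$ and of the distances $\|u_i(t)-x\|$ with $s_i(t)\le t_0<t$. For $t>t_0$, put
$$Z(t)=\max\{Z(t-1),\ \max_j\|f_j(t)-x\|\}.$$

By Lemma IV.2, $f_j(t)-e_j(t)$ is a convex combination of the $z_i(t_0)$, inputs from times before $t$, and $u_j(t)$. The last has weight $a_j(t)\le\frac12$. By (11), it lies within $Z(t)$ of $x$, and all other terms lie within $Z(t-1)$. Hence
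$$\|f_j(t)-x\|\le\tfrac12(Z(t)+Z(t-1))+\|e_j(t)\|,$$
so $Z(t)\le Z(t-1)+2\max_j\|e_j(t)\|$. Since $e(t)$ decays geometrically, a constant $c_G$ depending only on $G$ satisfies
$$\sup_{t>t_0}\max_j\|f_j(t)-x\|\le Z(t_0)+c_G\max_j\|f_j(t_0)-\bar f(t_0)\|.\tag{12}$$

From now on, $y_i$ denotes the sequences of Lemma IV.2 for one fixed such $t_0$. The sequences $f_i,u_i,y_i,z_i$ are all bounded.

**Step 2: cluster points are optimal.** Let $\Omega_i$ be the compact set of cluster points of $f_i$, and let $\Omega=\bigcup_i\Omega_i$. Since $s_i(t)\to\infty$, the distance from $u_i(t)$ to $U_i(\Omega_i)$ tends to zero. By Lemma IV.2 and (iii), so does the distance from $y_i(t)$ to $\operatorname{conv}U_i(\Omega_i)$. Then (7) gives
$$\Omega\subseteq\sum_i\pi_i\operatorname{conv}U_i(\Omega_i).\tag{13}$$

Let $\varphi=\operatorname{dist}(\cdot,X^*)$, which is convex. By (11), $\varphi(U_i(\xi))\le\varphi(\xi)$, with equality only if $U_i(\xi)=\xi$. Among the maximizers of $\varphi$ on $\Omega$, choose $x$ of largest norm. By (13), it is a finite convex combination $x=\sum_{i,l}c_{il}U_i(\xi_{il})$, where $c_{il}>0$, $\xi_{il}\in\Omega_i$, and every $i$ occurs. Then
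$$\varphi(x)\le\sum c_{il}\,\varphi(U_i(\xi_{il}))\le\sum c_{il}\,\varphi(\xi_{il})\le\varphi(x).$$
So each $\xi_{il}$ maximizes $\varphi$ on $\Omega$ and is fixed by $U_i$.

Now $x=\sum c_{il}\xi_{il}$ and $\|\xi_{il}\|\le\|x\|$, which forces $\xi_{il}=x$. Thus every $U_i$ fixes $x$, and $\varphi(x)=0$. This proves $\Omega\subseteq X^*$, and hence primal convergence when $X^*$ is a single point.

**Step 3: times of agreement.** Assume now that nodes recycle their latest fresh iteration. Let $x$ have the largest norm in $\Omega$. Each $U_i$ fixes $\Omega$, so (13) and strict convexity of the norm give $x\in\Omega_j$ for every $j$. Moreover, each of $f_i,u_i,y_i,z_i$ satisfies $\limsup\|\cdot\|\le\|x\|$.

We use the following fact, which follows by expanding the square.

> (F) If convex combinations $\sum_nc_{kn}v_{kn}$ tend to $x$, and $\limsup_k\sum_nc_{kn}\|v_{kn}\|^2\le\|x\|^2$, then $\sum_nc_{kn}\|v_{kn}-x\|^2\to0$.

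In particular, every term whose weight stays away from zero tends to $x$. The fact applies to (6), (7) and (10) along times tending to infinity, because their weights have uniformly summable tails and $e(t)\to0$.

Since $N\ge3$, some node $j$ lies outside some edge. For this node $P^{(j)}$ has a positive off-diagonal entry, so $r_j>\frac12$. Choose $t_k\to\infty$ with $f_j(t_k)\to x$. By (7) and (F), $y_j(t_k)\to x$. The weight of $y_j(t-1)$ in (10) is at least $r_j-\frac12>0$. By induction, $y_j(t_k-n)\to x$ for every $n\ge0$.

For $i\ne j$, laziness gives $\Pr(\tau_{ji}=n)>0$ for all $n\ge N$. So $y_i(t_k-n)\to x$ for these $n$. Replace $t_k$ by $t_k-N$. Then (6) and (7) give
$$z_i(t_k)\to x,\qquad f_i(t_k)\to x\qquad\text{for every }i.\tag{14}$$

**Step 4: the limit is unique.** Let $Z^*=\max_{\xi\in\Omega}\|\xi-x\|$. Fix $i$ and put $\sigma_k=s_i(t_k)$. The input $u_i$ is constant on $[\sigma_k,t_k]$, so $z_i(t_k)$ is a convex combination of $z_i(\sigma_k)$ and $u_i(\sigma_k)$. After passing to a subsequence, the same one of these two terms always has weight at least $\frac12$. By (F), that term tends to $x$.

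If $z_i(\sigma_k)\to x$, then $y_i(\sigma_k)\to x$ by (6) and (F). This term has weight $\pi_i$ in formula (7) for $f_i(\sigma_k)$. Also $\limsup_t\|y_l(t)-x\|\le Z^*$ for every $l$. Together with (11), this gives
$$\limsup_k\|u_i(\sigma_k)-x\|\le(1-\pi_i)Z^*.$$
The same bound is trivial if $u_i(\sigma_k)\to x$. Pass to a subsequence on which it holds for all $i$.

Apply (12) with $t_0=t_k$. The only old input that node $i$ can use after $t_k$ is $u_i(\sigma_k)$. Letting $k\to\infty$ and using (14) gives $Z^*\le(1-\min_i\pi_i)Z^*$. Hence $Z^*=0$.

Finally, whenever all $f_i(t)\to x\in X^*$, we have $u_i(t)\to x$. Then $z_i(t)\to x$ by (4) and (iii). The definition of $z_i$ gives $2\lambda_i(t)\to-g_i^*$. ∎

## Appendix C: Proof of Theorem IV.2

Translate so that $f^*=0$, and define
$$\phi_i(x)=\frac{O_i(x)-O_i(0)-(g_i^*)^Tx}{\gamma_i}-\frac12\|x\|^2 .$$
This function is differentiable and $c$-strongly convex, with $c=\min_i(m_i/\gamma_i-1)>0$. It satisfies $\nabla\phi_i=-U_i$, $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$. Its conjugate $\phi_i^*$ is therefore finite, nonnegative, coercive, strictly convex and $C^1$, with $\nabla\phi_i^*=(\nabla\phi_i)^{-1}$. Write $L=I-P$ and $\|x\|_Q^2=\langle x,Qx\rangle$.

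**Step 1: a network inequality.** For the alternating schedule, let block $k$ consist of iterations $2k-1$ and $2k$. Put
$$v=f(2k-2),\quad x=f(2k-1),\quad x'=f(2k),\quad p=x-Pv,\quad p'=x'-Px .$$
By (5), $p$ and $p'$ are the two increments of $z$. By (4), $p_i'=(1-a_i)p_i$ with $a_i=a_i(2k-1)$. Hence $\langle p',p-p'\rangle\ge0$.

Expanding in an eigenbasis of $P$ verifies the identity
$$\begin{aligned}2\langle x,p+p'\rangle={}&\|x'\|_P^2-\|v\|_P^2+2\langle p',p-p'\rangle+\|v+x'-x-Px\|_P^2\\&+\|x\|_{L(2I+P)}^2+\|x'\|_L^2+\|p'\|_L^2 .\end{aligned}$$
Consequently,
$$2\langle x,p+p'\rangle\ge\|x'\|_P^2-\|v\|_P^2+\|x'\|_L^2.\tag{15}$$

If no node recycles, let block $k$ be iteration $k$, with $v=f(k-1)$, $x=x'=f(k)$, $p=x-Pv$ and $p'=0$. Then (15) follows from
$$2\langle x,p\rangle=\|x\|_P^2-\|v\|_P^2+\|x-v\|_P^2+2\|x\|_L^2 .$$

**Step 2: a potential that does not involve the penalties.** Let $w(k)$ be the value of $-z$ at the end of block $k$. In both cases $w(k)-w(k-1)=-(p+p')$, and
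$$w_i(k)=(1-b_i(k))w_i(k-1)+b_i(k)\nabla\phi_i(x_i).$$
Here $b_i(k)$ equals $1-(1-a_i)^2$ or $a_i$, so $\sum_kb_i(k)=\infty$.

Put $\xi_i=\nabla\phi_i^*(w_i(k-1))$. Convexity of $\phi_i^*$, Fenchel's equality and strong convexity of $\phi_i$ give
$$\begin{aligned}\phi_i^*(w_i(k))-\phi_i^*(w_i(k-1))&\le b_i(k)\big[x_i^T\nabla\phi_i(x_i)-\phi_i(x_i)-\phi_i^*(w_i(k-1))\big]\\&\le x_i^T(w_i(k)-w_i(k-1))-\tfrac c2b_i(k)\|x_i-\xi_i\|^2 .\end{aligned}$$
Define $\Psi(k)=\sum_i\pi_i\phi_i^*(w_i(k))+\frac12\|x'\|_P^2\ge0$. By (15),
$$\Psi(k)-\Psi(k-1)\le-\frac c2\sum_i\pi_ib_i(k)\|x_i-\xi_i\|^2-\frac12\|x'\|_L^2.\tag{16}$$

Thus $\Psi$ converges, both terms on the right are summable, and $w$ is bounded. Since $\bar x'=-\bar w(k)$, we get $x_i'+\bar w(k)\to0$. It follows that $\Phi(w(k))$ converges, where
$$\Phi(w)=\sum_i\pi_i\phi_i^*(w_i)+\tfrac12\|\bar w\|^2 .$$

The points $\xi$ are bounded. So is $x=Pv+p$, because $\|p_i\|\le\|w_i(k)-w_i(k-1)\|$. Now
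$$w_i(k)-w_i(k-1)=b_i(k)\big(\nabla\phi_i(x_i)-\nabla\phi_i(\xi_i)\big).$$
This increment is $O(b_i(k))$. It also tends to zero, since $b_i(k)\|x_i-\xi_i\|^2\to0$ and $\nabla\phi_i$ is uniformly continuous on bounded sets. Hence $p\to0$, and
$$\xi_i-x_i=\Gamma_i(w(k-1))+o(1),\qquad\Gamma_i(w)=\nabla\phi_i^*(w_i)+\bar w.\tag{17}$$
The vector $\Gamma$ is the gradient of $\Phi$ for the inner product $\langle\cdot,\cdot\rangle$.

**Step 3: identifying the limit.** Let $w^\circ$ be a cluster point of $w$, and let $J=\{i:\Gamma_i(w^\circ)\ne0\}$. Choose a closed ball $\mathcal B$ about $w^\circ$ on which $\Gamma_i$ stays away from zero for $i\in J$. By (16) and (17),
$$\sum_{k:\,w(k-1)\in\mathcal B}b_i(k)<\infty\qquad(i\in J).\tag{18}$$

Suppose that $w(k)\notin\mathcal B$ infinitely often. Follow the sequence from times at which it tends to $w^\circ$ until its next exit from $\mathcal B$. Since the increments vanish, the exit points have a cluster point $w'$ on the boundary of $\mathcal B$. By (18), $w_i'=w_i^\circ$ for $i\in J$. Strict convexity then gives
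$$\Phi(w')>\Phi(w^\circ)+\langle\Gamma(w^\circ),w'-w^\circ\rangle=\Phi(w^\circ).$$
This contradicts the convergence of $\Phi(w(k))$.

So $w(k)\in\mathcal B$ eventually. Since $\sum_kb_i(k)=\infty$, (18) forces $J=\emptyset$. Thus $w^\circ$ is the unique minimizer of $\Phi$, which is $0$ because $\Gamma(0)=0$. Therefore $w\to0$. Together with $p\to0$, this gives $f(t)\to0$ and $z(t)\to0$, which is (8). ∎

## Appendix D: Proof of Theorem IV.3

It suffices to take $d=1$. Let $O_l(f)=\frac12(1-\kappa_l)\gamma_lf^2$, so that $g_l^*=0$ and $U_l(f)=\kappa_lf$. In each example below, the unique minimizer is $0$.

**Part (a).** Let $\kappa_l=\kappa<0$ for all $l$, and let $f(0)=\mathbf 1$, so that $z(0)=\mathbf 1$. By (5),
$$f(t)=z(t)+\sum_{n=0}^{t-1}(P^{t-n}-P^{t-n-1})z(n).$$
Hence $\|f(t)\|_\infty\le c_G\max_{n\le t}\|z(n)\|_\infty$ for a constant $c_G$ depending only on $G$. If $|\kappa|c_G<1$, then (4) gives $|z_l(t)|\le1$ and $|u_l(t)|\le|\kappa|c_G$ for all $l$ and $t$.

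By hypothesis, $\omega=\prod_t(1-a_i(t))>0$. Using (4) again,
$$\bar f(t)=\bar z(t)\ge\pi_i\omega-|\kappa|c_G .$$
For small $|\kappa|$ this is positive, and $\gamma_l<(1-\kappa)\gamma_l<2\gamma_l$. This proves (a).

**Two moves.** For (b) and (c), let $0<|\kappa_l|\le1$. A fresh iteration at time $t$ gives node $l$ the *stored value* $\kappa_lf_l(t)$, which it can use later as an input in (4). We build the schedules from two finite moves. Both use only large penalties.

*Steer.* Let each target $v_l$ lie between two stored values of node $l$, possibly equal. All nodes recycle with a small common weight $a'$ in (4). Node $l$ uses the larger value when $z_l\le v_l$, and the smaller value otherwise. Eventually $z_l=v_l+O(a')$. The increments of $z$ are $O(a')$, so by (5) eventually $f_j=\bar v+O(a')$ for every $j$. We prolong the move until it contributes at least $1$ to each sum $\sum_t1/\eta_l(t)$.

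*Sample.* All nodes make one fresh iteration with a very large penalty. Node $l$ then stores a value arbitrarily close to $\kappa_l(Pf(t-1))_l$.

Steering to $v$ and then sampling gives each node $l$ the stored value $\kappa_l\bar v$, up to an arbitrarily small error.

**Initialization.** Since $\operatorname{tr}P=N/2>1$, the matrix $P$ has two linearly independent rows, say rows 1 and 2. Choose $f(0)$ so that a first sample gives node 1 a value $v>0$ and gives node 2 a negative value.

Now repeatedly steer node 1 to $v$ and the other nodes to their latest values, and sample. Up to arbitrarily small errors, the sampled point follows the map
$$x\mapsto\pi_1v+x\sum_{l\ne1}\pi_l\kappa_l .$$
This is a contraction with a positive fixed point, so eventually all nodes sample at a positive point. Using node 2 in the same way, they all sample at a negative point.

Hence, for some $Z>0$, every node stores a value at least $Z$ and a value at most $-Z$. We say that these values have *range* $Z$.

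The rest of the schedule consists of rounds. Each round contains a steering move and uses only values from that round and the preceding one. Therefore $s_l(t)\to\infty$, and (iii) holds.

**Part (b).** Take $\kappa_i=-1$, and $\kappa_l=1$ for $l\ne i$. The curvatures are $2\gamma_i\le M_i$ and $0$. In round $k$, steer all nodes to $Z$ and sample, then steer them to $-Z$ and sample. The new values can be made to have range $(1-2^{-k})Z$. The product of these factors is positive, so $f(t)$ does not tend to $0$.

**Part (c).** Put $a=\theta/(\theta+\eta_0)$, so that $1-a<r_i$. Let $y^\circ$ solve (6) for $z_i(t)=(1-a)^t$, with $y^\circ(t)=1$ for $t\le0$. If $y^\circ$ were nonnegative, then $(1-a)^t\ge\pi_iq_i(t)$ for all $t$, contradicting (9). So there is $n\ge1$ with
$$c^\circ:=-2\pi_iy^\circ(n)>0 .$$

Take $\kappa_l=\kappa\in(0,1)$ for all $l$. Starting from range $Z$, perform the following round. We first describe it with exact moves.

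1. Steer to $Z$ and sample, then steer to $-Z$ and sample. Every node now stores $\pm\kappa Z$.
2. Steer node $i$ to $-\kappa Z$ and the other nodes to $\kappa Z$.
3. For $n$ iterations, the other nodes recycle $\kappa Z$ with large penalties. Node $i$ uses the penalty $\eta_0$. It recycles $\kappa Z$ for $n-1$ iterations and then makes a fresh iteration.
4. Steer node $i$ to its new stored value and the other nodes to $\kappa Z$, and sample.
5. Repeat steps 2–4 with all signs reversed.

If the last iteration of step 3 were also recycled, (7) would give $f_i=\kappa Z(1+c^\circ)$. Making it fresh replaces the input $\kappa Z$ by $\kappa f_i$. By (4) and (5), it therefore gives
$$f_i=\kappa Z\,\frac{1+c^\circ-a}{1-a\kappa}.$$
So the round multiplies the range by
$$\kappa^2\Big[1-\pi_i+\pi_i\kappa\,\frac{1+c^\circ-a}{1-a\kappa}\Big],$$
which tends to $1+\pi_ic^\circ/(1-a)>1$ as $\kappa\to1$.

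Fix $\kappa<1$ such that this factor exceeds $1$ and $(1-\kappa)\gamma_l\le M_l$ for all $l$. The outcome of step 3 depends continuously on its initial state and inputs, and the errors of the other moves can be made arbitrarily small. Hence each round can be made to multiply the range by a fixed factor greater than $1$. The stored values, and thus the iterates, are unbounded. ∎

## Appendix E: Proof of Theorem V.1

Suppose the two datasets differ at node $i$, and condition on all messages before time $t$. These messages determine the dual variables. Through the optimality condition of (2), they also determine every stored vector $\nabla O_l(f_l(s))+\epsilon_l(s)$. So a recycled update is the same function of the past under both datasets. Fresh updates at nodes $l\ne i$ have the same conditional law under both.

In a fresh iteration at node $i$, the output $f$ corresponds bijectively to the noise
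$$\epsilon(f)=-\nabla O_i(f)-2\lambda_i(t-1)-2\eta_i(t)V_i\big(f-(Pf(t-1))_i\big).$$
Its density is a data-independent constant times
$$e^{-\alpha_i(t)\|\epsilon(f)\|}\det\big(\nabla^2O_i(f)+2\eta_i(t)V_iI\big).$$

Replacing one data point changes $\epsilon(f)$ by at most $2C/B_i$ in norm. Under either dataset, the matrix is the sum of a common matrix $Q\succeq(\rho/N+2\eta_i(t)V_i)I$ and a positive semidefinite matrix of rank at most one and norm at most $Cc_1/B_i$. By the matrix determinant lemma, both determinants lie between
$$\det Q\qquad\text{and}\qquad\Big(1+\frac{Cc_1/B_i}{\rho/N+2\eta_i(t)V_i}\Big)\det Q .$$
Multiplying the density ratios over $t\in\mathcal T_i$ and using $1+x\le e^x$ proves the theorem. ∎

## Appendix F: Proof of Theorem VI.1

With noise, Lemma IV.1 holds with $u_i(t)=U_i(f_i(s))-\epsilon_i(s)/\gamma_i$, where $s=s_i(t)$. The common initial point gives $e=0$ in (7), and $\|z_i(0)-f^*\|\le Z_0$.

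Let $\ell(t)=\max\{k:t_k\le t\}$, with $\ell(t)=0$ for $t<0$. Put $\zeta=1+\chi/4$ and
$$S=\max_{j,\ 1\le t\le T}\zeta^{\ell(t)}\big(\|f_j(t)-f^*\|-\nu\big)_+ .$$
The map $U_i$ is Lipschitz with constant $1-m/\gamma_i$. Hence
$$\|u_i(t)-f^*\|\le\nu+(1-\chi)S\,\zeta^{-\ell(s_i(t))}.$$

Assign the level $\ell(s_i(n))$ to the input $u_i(n)$, and the level $0$ to $z_i(0)$. For every integer $l\ge0$ we have two tail bounds.

- The weight in $y_i(t)$ of terms with level below $\ell(t)-l$ is at most $4^{-l}$. This follows from Lemma IV.2(b) and the definition of epochs.
- We have $\Pr\big(\ell(t-\tau_{ji})<\ell(t)-l\big)\le\Pr(\tau_{ji}>4Hl)\le4^{-l}$. This follows from Markov's inequality and the Markov property.

A nonnegative integer variable $Y$ with $\Pr(Y>l)\le4^{-l}$ satisfies
$$\mathbb E\zeta^Y\le1+\frac{\zeta-1}{1-\zeta/4}=\frac{1+\chi/4}{1-\chi/12}.$$
The square of the right side is convex in $\chi$, and is at most $1+\chi$ at $\chi=0$ and $\chi=1$. It is therefore at most $1+\chi$ on $[0,1]$.

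Apply this bound first to the convex combination that defines $y_i$, and then to (7). We obtain
$$S\le(1+\chi)\max\{Z_0,\ (1-\chi)S\}.$$
Since $(1+\chi)(1-\chi)<1$, it follows that $S\le(1+\chi)Z_0\le2Z_0$. ∎
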